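\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{An Explicit Control for Swarm Gradient Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small
We give an elementary proof of the main result of Aubert~\cite{Aubert}: along a cooling schedule, the invariant densities of the swarm gradient dynamics form an absolutely continuous curve in Wasserstein space, with a unique velocity field of minimal norm. The original proof obtains this field by duality from a Poincar\'e inequality. We instead write down a solution of the continuity equation, using Bogovskii's formula, and bound it by integrating one differential inequality along a half-line. No functional inequality or Sobolev space is involved.

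The explicit field also grows at most linearly in space. Using it as the control therefore gives a well-posed diffusion with the prescribed marginals, without the additional growth hypothesis made in~\cite{Aubert}.
\end{abstract}

\section*{Introduction}

To minimize a non-convex function $U:\R^d\to\R$, one can try to sample from a family of probability measures that concentrates near its lowest points. Simulated annealing~\cite{GH,CHS} does this with a Langevin diffusion whose inverse temperature $\beta(t)$ increases with time. The diffusion keeps up with its moving equilibrium only when the cooling is very slow. Molin, Ringh, Schauer and Sharma~\cite{MRSS} lifted this restriction by adding a drift that transports the equilibrium exactly. The mathematical task is then to show that such a drift exists and has finite kinetic energy.

\paragraph{Objective of the present work.}
Aubert~\cite{Aubert} carried out this program for swarm gradient dynamics. The main result of that paper, \cite[Theorem~4.1]{Aubert}, provides the velocity field and the absolute continuity of the curve of equilibria. Our aim is a simpler proof of the full statement. The observation behind it is that, far from the origin, cooling changes the density no faster than a dilation does. Mass can therefore be moved along straight lines, at a speed proportional to the distance from the origin.

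\paragraph{Swarm gradient dynamics and their control.}
In the processes of Bolte, Miclo and Villeneuve~\cite{BMV}, the noise felt by a particle depends on the density at its position. Huang and Malik~\cite{HM} studied the case in which, for a parameter $m>1$, the density evolves by
\[
 \partial_t\mu=\nabla\cdot(\mu\nabla U)+\beta^{-1}\Delta(\mu+\mu^m),
\]
and they computed the equilibrium. Let $\rho_t$ be this equilibrium at inverse temperature $\beta(t)$. A control is a field $v$ such that $\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0$. Once it is added to the drift, the curve $(\rho_t)$ solves the Fokker--Planck equation, however fast the cooling.

\paragraph{Related work.}
The proof in~\cite{Aubert} adapts the one given for Gibbs measures in~\cite[Section~3.2]{MRSS}. It first expresses $\partial_t\rho_t$ through an auxiliary probability measure. It then constructs a Lyapunov function and applies the criterion of Bakry, Barthe, Cattiaux and Guillin~\cite{BBCG} to bound the Poincar\'e constant of $\rho_t$. Finally, it obtains the field from the Riesz theorem in a weighted Sobolev space. The recent length estimates of Chen and Liu~\cite{CL} for annealing paths also rest on Poincar\'e inequalities. We need none of these three steps. We keep two standard ingredients from~\cite{Aubert}: the implicit function theorem for the normalizing constant, and the fact that a field of finite energy makes a curve absolutely continuous.

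The formula that we use is classical. Integrating along rays and averaging over their origin is Bogovskii's method for inverting the divergence on a star-shaped domain~\cite{Bog}. See~\cite{DM} for weighted estimates, and~\cite{DMRT} for its duality with Poincar\'e inequalities on bounded domains. For annealing paths, Heng, Doucet and Pokern~\cite[Section~3]{HDP} give explicit fields by integrating one coordinate at a time, with the decay of the flux taken as a hypothesis. Our contribution is Lemma~\ref{lem:ray}, which bounds the radial flux by the density itself on the whole space. It exploits the same confinement as the Lyapunov arguments of~\cite{BBCG,MRSS,Aubert}, but on a single half-line.

\paragraph{Organization of the paper.}
Section~\ref{sec:background} states the textbook results that we quote, and Section~\ref{sec:curve} defines the curve. The main theorem and its whole proof are in Section~\ref{sec:main}. Section~\ref{sec:process}, on which that proof does not depend, treats the controlled process.

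\section{Mathematical Background}
\label{sec:background}

\paragraph{Notation.}
We identify a probability density with the measure it defines. The space $\mathcal P_2(\R^d)$ of probability measures with a second moment carries the quadratic Wasserstein distance $W_2$. The closed unit ball is $D$, the unit sphere is $\mathbb S$, and $|E|$ is the volume of a set $E$. The surface measure on $\mathbb S$ is written $\mathrm d\theta$; for $d=1$ it is the counting measure on $\{\pm1\}$.

\paragraph{Curves in Wasserstein space.}
The main proof quotes a single result from optimal transport.

\begin{theorem}[{\cite[Theorem~8.3.1]{AGS}}]
\label{thm:AGS}
Let $(\mu_t)_{t\in[0,T]}$ be a weakly continuous curve in $\mathcal P_2(\R^d)$. Let $w$ be a Borel field with $\int_0^T\|w_t\|_{L^2(\mu_t)}\dd t<\infty$, such that $\partial_t\mu_t+\nabla\cdot(\mu_tw_t)=0$ in distributions on $(0,T)\times\R^d$. Then
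\[
 W_2(\mu_s,\mu_t)\le\int_s^t\|w_\tau\|_{L^2(\mu_\tau)}\dd\tau,\qquad 0\le s\le t\le T.
\]
\end{theorem}

The reference treats open intervals. The endpoints follow from the weak lower semicontinuity of $W_2$.

\paragraph{Diffusions.}
The next statement is used only in Section~\ref{sec:process}. It combines the superposition principle~\cite[Theorem~2.5]{Trevisan} with the uniqueness theory of Stroock and Varadhan~\cite[Theorems~7.2.1 and~10.2.2]{SV}.

\begin{theorem}
\label{thm:SDE}
On $[0,T]\times\R^d$, let $a>0$ be continuous and bounded, and let $b$ be a Borel field with $\sup|b(t,x)|/(1+|x|)<\infty$. Let $(\mu_t)$ be a weakly continuous curve of probability measures with bounded first moments, solving $\partial_t\mu_t=\Delta(a\mu_t)-\nabla\cdot(b\mu_t)$ in distributions. Then the equation
\[
 \mathrm dX_t=b(t,X_t)\dd t+\sqrt{2a(t,X_t)}\dd B_t,\qquad X_0\sim\mu_0,
\]
has a weak solution, unique in law, and $X_t\sim\mu_t$ for every $t\in[0,T]$.
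\end{theorem}

\section{From the Invariant Density to the Annealing Curve}
\label{sec:curve}

Fix $m>1$ and a $\mathcal C^1$ schedule $\beta:[0,\infty)\to[1,\infty)$. Let $U\in\mathcal C^1(\R^d)$ be nonnegative, and suppose that for some $K,\alpha,R_0>0$,
\begin{equation}
\label{eq:hyp}
 |\nabla U(x)|\le K(1+|x|)\quad(x\in\R^d),
 \qquad
 \langle x,\nabla U(x)\rangle\ge\alpha|x|^2\quad(|x|\ge R_0).
\end{equation}
Integrating these inequalities along rays from the origin gives a constant $K'$ such that
\begin{equation}
\label{eq:quad}
 \tfrac{\alpha}{2}\big(|x|^2-R_0^2\big)\le U(x)\le K'(1+|x|^2),\qquad x\in\R^d.
\end{equation}

The curve studied in~\cite{Aubert} is
\[
 \rho_t(x)=\Big(\tfrac1m\,W_0\big(me^me^{-(m-1)\beta(t)(U(x)-C(t))}\big)\Big)^{\frac1{m-1}},
\]
where $W_0$ is the inverse of $u\mapsto ue^u$ on $(0,\infty)$ and the real number $C(t)$ makes the total mass equal to one. Applying $u\mapsto\ln(ue^u)$ to $m\rho_t^{m-1}$ turns this definition into
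\[
 \ln\rho_t+\tfrac{m}{m-1}\rho_t^{m-1}=c(t)-\beta(t)U,
 \qquad c(t):=\beta(t)C(t)+\tfrac m{m-1}.
\]
Let $G:\R\to(0,\infty)$ be the inverse of the increasing bijection $r\mapsto\ln r+\frac m{m-1}r^{m-1}$. Then $G$ is smooth, and
\begin{equation}
\label{eq:G}
 \rho_t=G\big(c(t)-\beta(t)U\big),
 \qquad
 0<G'(u)=\frac{G(u)}{1+mG(u)^{m-1}}\le G(u)\le e^u .
\end{equation}
We work with this form from now on. The existence of $c(t)$ is part of Lemma~\ref{lem:reg}.

\section{Absolute Continuity of the Annealing Curve}
\label{sec:main}

\subsection{Motivations and Strategy}

Choose a point $y$, and supply the mass $\partial_t\rho_t$ needed at each location by sending it there from $y$ along a straight line. Since $\partial_t\rho_t$ has integral zero, the net amount taken from $y$ is zero. The resulting flux thus solves the continuity equation, and it is given by an integral along a ray.

It remains to compare this flux with $\rho_t$. Far from $y$ we shall see that
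\[
 |\partial_t\rho_t|\le-\,\mathrm{const}\cdot\nabla\cdot\big((x-y)\rho_t\big).
\]
In polar coordinates around $y$, the right-hand side is an exact derivative, so the speed is $O(|x-y|)$. Near $y$ the speed is $O(|x-y|^{1-d})$. This singularity is integrable, and it disappears when we average over $y$ in a ball.

\subsection{Main Result}

\begin{theorem}
\label{thm:main}
Let $m$, $\beta$ and $U$ be as in Section~\ref{sec:curve}, and let $T>0$. The curve $t\mapsto\rho_t$ is Lipschitz, hence absolutely continuous, from $[0,T]$ to $(\mathcal P_2(\R^d),W_2)$. For every $t\in[0,T]$, the equation
\begin{equation}
\label{eq:CE}
 \int_{\R^d}\langle v_t,\nabla f\rangle\,\rho_t\dd x=\int_{\R^d}f\,\partial_t\rho_t\dd x
 \qquad\text{for all }f\in C_c^\infty(\R^d)
\end{equation}
has a unique solution $v_t\in L^2(\rho_t;\R^d)$ of minimal norm. It also has a solution $w_t$, jointly Borel in $(t,x)$, such that
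\begin{equation}
\label{eq:linear}
 |w_t(x)|\le L(1+|x|)\qquad\text{on }[0,T]\times\R^d
\end{equation}
for some constant $L$.
\end{theorem}

This contains~\cite[Theorem~4.1]{Aubert}. That theorem further assumes that $\beta$ is non-decreasing and unbounded, that the minimizers of $U$ form a nonempty compact set, and that $U$ has a logarithmic lower bound. We do not use the conditions on $\beta$, and those on $U$ follow from~\eqref{eq:quad}.

Below, constants may depend on $m,d,U,\beta$ and $T$, and on nothing else. We begin with the regularity of the density.

\begin{lemma}
\label{lem:reg}
The normalizing constant $c(t)$ exists, is unique, and is a $\mathcal C^1$ function of $t\ge0$. Moreover $\int\partial_t\rho_t\dd x=0$, and there is a constant $A_0$ such that
\begin{equation}
\label{eq:gauss}
 \rho_t(x)+|\partial_t\rho_t(x)|\le A_0\,e^{-\alpha|x|^2/4}\qquad\text{on }[0,T]\times\R^d .
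\end{equation}
\end{lemma}

\begin{proof}
For $b>0$ and $c\in\R$, put $F(b,c)=\int G(c-bU)\dd x$. By~\eqref{eq:G}, the integrand and its partial derivatives in $b$ and $c$ are bounded in absolute value by $(1+U)e^{c-bU}$. By~\eqref{eq:quad}, this is dominated by a Gaussian, locally uniformly in $(b,c)$. Hence $F$ is $\mathcal C^1$ and $\partial_cF>0$. By dominated and monotone convergence, $F(b,\cdot)$ increases from $0$ to $\infty$. The equation $F(b,c)=1$ therefore has a unique root $c$, which is $\mathcal C^1$ in $b$ by the implicit function theorem. Taking $b=\beta(t)$ gives the first claim, and differentiating $F(\beta(t),c(t))=1$ gives the second. Finally, $\beta\ge1$ and $U\ge0$ yield
\[
 \rho_t+|\partial_t\rho_t|\le\big(1+|c'(t)|+|\beta'(t)|\,U\big)e^{c(t)-U},
\]
so~\eqref{eq:gauss} follows from~\eqref{eq:quad}.
\end{proof}

The next lemma is the key estimate.

\begin{lemma}
\label{lem:ray}
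There is a constant $A$ such that, for all $t\in[0,T]$, $y\in D$, $\theta\in\mathbb S$ and $r>0$,
\[
 \int_r^\infty|\partial_t\rho_t(y+s\theta)|\,s^{d-1}\dd s\le A\,(1+r^d)\,\rho_t(y+r\theta).
\]
\end{lemma}

\begin{proof}
Put $g_t=G'(c(t)-\beta(t)U)>0$ and $M=1+mA_0^{m-1}$. By~\eqref{eq:G} and~\eqref{eq:gauss},
\begin{equation}
\label{eq:der}
 \partial_t\rho_t=\big(c'(t)-\beta'(t)U\big)g_t,\qquad
 \nabla\rho_t=-\beta(t)\,g_t\nabla U,\qquad
 \rho_t\le Mg_t .
\end{equation}
Write $x=y+s\theta$, so that $s-1\le|x|\le s+1$. By~\eqref{eq:hyp}, there is a constant $R\ge R_0+1$ such that, for $s\ge R$,
\[
 \langle s\theta,\nabla U(x)\rangle=\langle x-y,\nabla U(x)\rangle
 \ge\alpha(s-1)^2-K(s+2)\ge\tfrac\alpha2s^2+dM .
\]
For such $s$, using~\eqref{eq:der} and $\beta\ge1$, we get
\[
 -\partial_s\big[s^d\rho_t(y+s\theta)\big]
 =s^{d-1}\Big(\beta(t)g_t(x)\langle s\theta,\nabla U(x)\rangle-d\,\rho_t(x)\Big)
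 \ge\tfrac\alpha2\,s^{d+1}g_t(x).
\]
On the other hand, \eqref{eq:quad} and~\eqref{eq:der} give $|\partial_t\rho_t(x)|\le A_1s^2g_t(x)$ for $s\ge R$ and some constant $A_1$. Therefore
\[
 |\partial_t\rho_t(y+s\theta)|\,s^{d-1}\le-\frac{2A_1}{\alpha}\,\partial_s\big[s^d\rho_t(y+s\theta)\big],\qquad s\ge R.
\]
Integrating over $[r,\infty)$ proves the lemma for $r\ge R$.

For $r<R$, the integral in the statement is uniformly bounded by~\eqref{eq:gauss}. The continuous positive function $\rho$ is bounded away from zero on $[0,T]\times\{|x|\le R+1\}$, so it suffices to enlarge $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $y\in D$ and $x=y+r\theta$, with $r>0$ and $\theta\in\mathbb S$, define
\begin{equation}
\label{eq:w}
 j_t^y(x)=\frac{\theta}{r^{d-1}}\int_r^\infty\partial_t\rho_t(y+s\theta)\,s^{d-1}\dd s,
 \qquad
 w_t(x)=\frac1{|D|\,\rho_t(x)}\int_Dj_t^y(x)\dd y .
\end{equation}
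Lemma~\ref{lem:ray} says that $|j_t^y(x)|\le A\big(|x-y|^{1-d}+|x-y|\big)\rho_t(x)$. Separating the regions $|x-y|\le1$ and $|x-y|>1$ gives $\int_D|x-y|^{1-d}\dd y\le(d+1)|D|$. Hence
\[
 |w_t(x)|\le A\,(d+2+|x|),
\]
which is~\eqref{eq:linear}. These bounds and~\eqref{eq:gauss} justify the uses of Fubini's theorem below. The same theorem shows that $w$ is jointly Borel.

Let $f\in C_c^\infty(\R^d)$. Passing to polar coordinates around $y$ and exchanging the integrals in $r$ and $s$, we find
\begin{align*}
 \int_{\R^d}\langle j_t^y,\nabla f\rangle\dd x
 &=\int_{\mathbb S}\int_0^\infty\partial_r\big[f(y+r\theta)\big]\int_r^\infty\partial_t\rho_t(y+s\theta)\,s^{d-1}\dd s\dd r\dd\theta\\
 &=\int_{\mathbb S}\int_0^\infty\big(f(y+s\theta)-f(y)\big)\,\partial_t\rho_t(y+s\theta)\,s^{d-1}\dd s\dd\theta
 =\int_{\R^d}f\,\partial_t\rho_t\dd x ,
\end{align*}
where the term $f(y)$ drops out because $\int\partial_t\rho_t\dd x=0$. Averaging over $y\in D$ shows that $w_t$ solves~\eqref{eq:CE} for every $t\in[0,T]$.

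By~\eqref{eq:gauss}, the curve $(\rho_t)$ lies in $\mathcal P_2(\R^d)$ and is weakly continuous. By~\eqref{eq:linear} and~\eqref{eq:gauss}, the number $\Lambda=\sup_{t\le T}\|w_t\|_{L^2(\rho_t)}$ is finite. Integrating~\eqref{eq:CE} in time, with a time-dependent test function, gives $\partial_t\rho_t+\nabla\cdot(\rho_tw_t)=0$ in distributions. Theorem~\ref{thm:AGS} then yields $W_2(\rho_s,\rho_t)\le\Lambda|t-s|$.

Finally, fix $t$ and let $H_t$ be the closure of $\{\nabla f:f\in C_c^\infty(\R^d)\}$ in $L^2(\rho_t;\R^d)$. The solutions of~\eqref{eq:CE} in this Hilbert space are exactly the elements of $w_t+H_t^\perp$. By Pythagoras' theorem, the orthogonal projection $v_t$ of $w_t$ onto $H_t$ is the unique one of minimal norm.
\end{proof}

\section{Well-posedness and Concentration of the Controlled Process}
\label{sec:process}

In~\cite[Proposition~5.1]{Aubert}, the controlled diffusion is driven by $v_t$, under the extra hypothesis that $v_t$ grows at most linearly. We do not prove that hypothesis for $v_t$. It becomes unnecessary, however, if the control is taken to be the field~\eqref{eq:w}.

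\begin{proposition}
\label{prop:process}
Under the assumptions of Theorem~\ref{thm:main}, the equation
\[
 \mathrm dX_t=\big(w_t(X_t)-\nabla U(X_t)\big)\dd t+\sqrt{\frac{2}{\beta(t)}\big(1+\rho_t(X_t)^{m-1}\big)}\dd B_t,
 \qquad X_0\sim\rho_0,
\]
has a weak solution on $[0,T]$, unique in law, and $X_t\sim\rho_t$ for every $t\in[0,T]$.
\end{proposition}

\begin{proof}
The function $a=(1+\rho_t^{m-1})/\beta(t)$ is positive, continuous and bounded. The field $b=w_t-\nabla U$ is Borel and has linear growth. By~\eqref{eq:G} and~\eqref{eq:der},
\[
 \nabla(a\rho_t)=\beta(t)^{-1}(1+m\rho_t^{m-1})\nabla\rho_t=-\rho_t\nabla U .
\]
Thus $\Delta(a\rho_t)-\nabla\cdot(b\rho_t)=-\nabla\cdot(\rho_tw_t)=\partial_t\rho_t$, and Theorem~\ref{thm:SDE} applies.
\end{proof}

The form~\eqref{eq:G} also gives a short proof that the marginals concentrate on the minimizers. It uses only that $U$ is continuous, tends to infinity at infinity, and has $e^{-\beta(0)U}$ integrable. It therefore covers the setting of~\cite[Theorem~3.1]{Aubert}.

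\begin{proposition}
\label{prop:conc}
If $\beta$ is non-decreasing and unbounded, then $\rho_t(\{U>u\})\to0$ as $t\to\infty$, for every $u>\min U$. Consequently, every sequence $(\rho_{t_n})$ with $t_n\to\infty$ is tight, and its weak limit points are supported in $\operatorname{argmin}U$.
\end{proposition}

\begin{proof}
The set $E=\{U\le u\}$ is compact and has positive volume. Since $1\ge\rho_t(E)\ge|E|\,G(c(t)-\beta(t)u)$, we have $c(t)-\beta(t)u\le k:=G^{-1}(1/|E|)$. Outside $E$, it follows that $\rho_t\le e^{k-\beta(t)(U-u)}$. This bound tends to zero there and is at most $e^{k-\beta(0)(U-u)}$, so dominated convergence gives the first claim. The second follows from the compactness of $E$ and the portmanteau theorem.
\end{proof}

\begin{remark}
Theorem~3.1 of~\cite{Aubert} is worded as convergence of the whole family, while its proof extracts a subsequence. The whole family converges if the minimizer is unique, but it need not converge in general. A similar phenomenon is known for Gibbs measures~\cite{vER}.

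For an example, take $d=1$ and $m=2$. Let $U\ge0$ be $\mathcal C^1$, equal to $x^2$ for large $|x|$, and zero only at $\pm1$, with
\[
 U(-1+z)=z^2,\qquad U(1+z)=q(z)z^2,\qquad q(z)=2+\sin\ln\ln(1/|z|)
\]
for small $z\ne0$. Fix $p\in\{1,3\}$, and let $\ell=\beta^{-1/3}$ tend to zero along a sequence on which $q(\ell)=p$. Then $q(\ell\zeta)\to p$ for $\zeta\ne0$, and $\ell\,G(\sigma/\ell)\to\sigma_+/2$ locally uniformly in $\sigma$. For $\lambda>0$, substitute $z=\ell\zeta$ and use dominated convergence with the majorant $(1+\lambda)e^{\lambda-\zeta^2}$. The masses of $G(\lambda/\ell-\beta U)$ near $-1$ and near $1$ tend to $\frac23\lambda^{3/2}$ and $\frac23\lambda^{3/2}p^{-1/2}$. The remaining mass tends to zero, because $G(u)\le e^u$. By monotonicity in $\lambda$, the product $\ell c$ tends to the value of $\lambda$ for which these limits add up to one. The mass of $\rho_t$ near $-1$ thus tends to $1/(1+p^{-1/2})$, which depends on $p$.
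\end{remark}

\end{document}
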